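# Optimal eigen-inference for spiked covariance models from a single confidence set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the eigenvalues of a $d\times d$ covariance matrix from $n$ observations, with no relation assumed between $d$ and $n$. We construct one confidence set for the whole spectrum. Under a fourth moment condition, it has the nominal coverage for every covariance matrix. Suppose that the true spectrum is spiked, in a sense that allows spikes of any size and a nonconstant bulk. Then, with high probability, the set excludes at once every spectrum that the best test for that particular pair could tell from the true one with $\gamma n$ Gaussian observations. The constant $\gamma$ does not depend on $d$, on $n$ or on the sizes of the eigenvalues. Consequently the set yields a test for every hypothesis on the eigenvalues and a confidence interval for every function of them. All of these are optimal at each spiked spectrum, up to a constant factor in the sample size. The proof combines an estimator of the characteristic polynomial with a dimension-free total variation bound for spectra whose moments nearly match.

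*Key words and phrases.* Principal Component Analysis, spiked covariance model, eigen-inference, hypothesis test, confidence set, instance optimality, HDLSS.

## 1 Introduction

Many questions asked of a Principal Component Analysis concern the population eigenvalues: how large the leading ones are, whether some of them coincide, and whether the others are only noise. In high dimension the sample eigenvalues are poor guides, and each question has needed its own statistic and its own asymptotic theory. We show that, for spiked covariance matrices, one procedure answers all such questions as well as they can be answered, up to a constant factor in the sample size.

Let $X=[X_1,\dots,X_n]$ be a $d\times n$ matrix whose columns are independent and identically distributed, with mean zero and covariance matrix $\Sigma=O\Lambda O^\top$. Here $O$ is orthogonal, $\Lambda=\operatorname{diag}(\lambda)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. We call $\lambda$ the *spectrum*. The spiked model of Johnstone (2001) is
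$$\lambda=(\tau_1,\dots,\tau_{p_0},\sigma,\dots,\sigma).\tag{1.1}$$

Following Jung and Marron (2009), Bolivar-Cime and Perez-Abreu (2014) study (1.1) in the High Dimension, Low Sample Size (HDLSS) context, with spikes of order $d^\alpha$, $\alpha>1$. For Gaussian data they obtain a test of equality of the spikes and confidence intervals for them. These are valid when $d\to\infty$ and $n$ either is fixed or tends to infinity afterwards. Their work suggests the question studied here: which inferences on the eigenvalues are possible for given $d$ and $n$, and how can they be made?

Existing results treat particular problems. Weaker spikes are covered by Yata and Aoshima (2012) and Cai et al. (2020). Dinh et al. (2026) test the equality of two leading eigenvalues when the effective rank is $o(n)$. Hall et al. (2009) give conservative simultaneous intervals. El Karoui (2008) and Kong and Valiant (2017) estimate the spectral distribution.

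Lower bounds are known for detecting spikes (Onatski et al. (2013); see also Dobriban (2017) for optimal linear spectral statistics) and for estimating power sums (Li et al. (2014)). They are also known for telling a Gram matrix from a Gaussian matrix (Bubeck et al. (2016), Brennan et al. (2022)). To our knowledge, no procedure has been shown to be optimal for all hypotheses or all functionals, even for Gaussian data under (1.1).

We use a class of spectra wider than (1.1). A *block* is a set of consecutive indices. Let $\mathcal S(p,m)$ be the set of spectra for which $\{1,\dots,d\}$ can be split into at most $p$ blocks $J$ with
$$\max_{j\in J}\lambda_j-\min_{j\in J}\lambda_j\le\Big(m^{-1}\sum_{j\in J}\lambda_j^2\Big)^{1/2}.$$
Our optimality results hold on $\mathcal S(p,n/p)$. For fixed $p$, this class covers the three usual contexts:

- In the classical context, it contains every spectrum with $d\le p$.
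- It contains every spectrum (1.1) with $p_0<p$, whatever $d$, $n$ and the spikes are.
- In the random matrix and HDLSS contexts, it contains every spectrum with $\sum_{j\ge p}\lambda_j^2\ge n\lambda_p^2/p$. Thus there may be $p-1$ arbitrary spikes over a bulk of any shape, provided the effective dimension of the bulk is at least of order $n$.

As a benchmark, let $\Delta_k(\lambda,\mu)$ be the total variation distance between the laws of $k$ Gaussian observations with spectra $\lambda$ and $\mu$, when $O$ is Haar distributed. By invariance, it equals the distance between the laws of the $k\times k$ Gram matrices. If $\Delta_k(\lambda,\mu)\le\beta$, any set of confidence level $1-\beta$ based on these observations contains $\mu$ with probability at least $1-2\beta$ when $\lambda$ is true.

Our main result, Theorem 4.1, gives a confidence set that contains only such unavoidable spectra. Its coverage holds for every $\Sigma$ and does not need Gaussian data. When $\lambda\in\mathcal S(p,n/p)$, with high probability all its members $\mu$ satisfy $\Delta_k(\lambda,\mu)\le\beta$ for $k\le\gamma_pn$. The set does not use $p$, and the competing spectra $\mu$ are unrestricted. No logarithmic factor is lost, and no factor depends on $d$.

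Several ideas come from earlier work. Two-point benchmarks go back to Le Cam; see Donoho and Liu (1991) and, for intervals at a given parameter, Cai et al. (2013). One estimator for many symmetric functionals was sought for discrete distributions by Acharya et al. (2017). We split the sample as Robins and van der Vaart (2006) do. Our estimator inverts the formula for the expected characteristic polynomial; compare Marcus et al. (2022).

The closest work to our lower bound is Yang (2026), which bounds the Fisher–Rao length of specially constructed paths of spectra with constant low moments. Here the two spectra are prescribed and their moments agree only approximately. The counting of sign changes in Lemma 3.3 is inspired by Arnol'd (1986) and Kostov (1989).

Section 2 treats the estimation of the characteristic polynomial of $\Sigma$. Section 3 identifies the spectra that cannot be distinguished from a spiked one. Section 4 constructs the confidence set and derives the tests and intervals. Section 5 contains examples and limitations. Throughout, $C$ is an absolute constant that may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm.

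## 2 Estimation of the characteristic polynomial

We make the following assumption, with a constant $K\ge1$.

**(A)** The vector $\xi=\Sigma^{-1/2}X_1$ satisfies $\operatorname{Var}(\xi^\top A\xi)\le2K\operatorname{tr}(A^2)$ for every symmetric matrix $A$.

Gaussian data satisfy (A) with equality and $K=1$. The assumption also holds if $\xi$ has independent coordinates with bounded fourth moments in some orthonormal basis.

Let $Z_j^\top$ be the $j$th row of $\Lambda^{-1/2}O^\top X$. The Gram matrix is $G=X^\top X=\sum_j\lambda_jZ_jZ_j^\top$. For complex $z$, put
$$\chi_\lambda(z)=\prod_{j=1}^d(z-\lambda_j),\qquad N_\lambda(z)=\sum_{j=1}^d\frac{\lambda_j^2}{|z-\lambda_j|^2}.$$

### 2.1 Estimation at one point

In this section we use $2n$ observations. Let $G$ be the Gram matrix of the first $n$. Let $s$ be the $\lceil n/2\rceil$th largest eigenvalue of the Gram matrix of the others. Write $e_k$ for the $k$th elementary symmetric function of the eigenvalues of a matrix, and $(n)_k=n!/(n-k)!$. Define
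$$\widehat\chi(z)=z^de^{-s/z}\sum_{k=0}^n(-z)^{-k}\,\frac{e_k(G-sI)}{(n)_k},\qquad z\neq0.\tag{2.1}$$

**Theorem 2.1.** *Assume* (A) *and let $M\ge1$. There is an event $\mathcal A$ with $P(\mathcal A^c)\le CKM/n$ such that, for all $z\ne0$ with $N_\lambda(z)\le M$,*
$$E\big[1_{\mathcal A}\,|\widehat\chi(z)/\chi_\lambda(z)-1|^2\big]\le CKM/n.$$

**Proof.** We may assume that $KM/n$ is below a small absolute constant, since otherwise $\mathcal A$ can be empty. Put $w=1/z$ and $a_j=\lambda_j/(z-\lambda_j)$, so that $\sum|a_j|^2\le M$.

*Step 1: the shift.* Let $k=\lfloor n/4\rfloor$, $s_0=\sum_{j>k}\lambda_j$ and $\nu_0=\sum_{j>k}\lambda_j^2$. The second Gram matrix is the sum of three terms: $s_0I$, a nonnegative definite matrix of rank at most $k$, and a copy $\Upsilon$ of $\sum_{j>k}\lambda_j(Z_jZ_j^\top-I)$.

The off-diagonal entries of $\Upsilon$ have variance $\nu_0$, and the diagonal ones have variance at most $2K\nu_0$. Weyl's inequalities give $|s-s_0|\le2\|\Upsilon\|_F/\sqrt n$. Hence $E(s-s_0)^2\le8Kn\nu_0$, and the event
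$$\mathcal A=\{|s-s_0|\le n(\nu_0/M)^{1/2}/80\}$$
has the required probability.

We have $\lambda_j\le|z|$ for $j>k$, since otherwise $N_\lambda(z)\ge(k+1)/4>M$. So $\lambda_j|w|\le2|a_j|$ for $j>k$, and $\nu_0|w|^2\le4M$. Since $a_j-\lambda_jw=a_j\lambda_jw$, on $\mathcal A$ we obtain
$$\Big|sw-\sum_ja_j\Big|\le\frac n{40}+\sqrt{kM}+2M\le\frac n{18}.\tag{2.2}$$
We now condition on such a value of $s$.

*Step 2: mean and variance.* Let $F$ be the sum in (2.1). For $S\subset\{1,\dots,d\}$ with $|S|\le n$, put $Y_S=\det(Z_i^\top Z_j)_{i,j\in S}/(n)_{|S|}$. We have
$$\frac{e_k(G-sI)}{(n)_k}=\sum_{i\le k}\frac{(-s)^{k-i}}{(k-i)!}\frac{e_i(G)}{(n)_i}.$$
Together with the Cauchy–Binet formula, this gives
$$F=\sum_Sc_SY_S,\qquad c_S=\prod_{j\in S}(-w\lambda_j)\sum_{l\le n-|S|}\frac{(sw)^l}{l!}.$$

Suppose first that the data are Gaussian. Gram–Schmidt orthogonalization shows that $E(Y_S\mid Z_j,\ j\in R)=Y_R$ for $R\subset S$. It also shows that $EY_S^2=(n+2)_r/(n)_r$ when $|S|=r$.

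As $Y_S$ is multilinear in the matrices $Z_jZ_j^\top$, it follows that $Y_S=\sum_{R\subset S}Y_R^\circ$. Here $Y_R^\circ$ is multilinear in $(Z_jZ_j^\top-I)_{j\in R}$ and does not depend on $S$. The $Y_R^\circ$ are orthogonal, and $Y_R^\circ$ belongs to the Wiener chaos of order $2|R|$. Their second moments $v_{|R|}$ satisfy $\sum_q\binom rqv_q=(n+2)_r/(n)_r$. The Chu–Vandermonde identity gives $v_q=(q+1)!/(n)_q$.

With $t_R=\sum_{S\supset R}c_S$, we claim that under (A)
$$EF=t_\emptyset,\qquad E|F-EF|^2\le\sum_{q=1}^nK^q\frac{(q+1)!}{(n)_q}\sum_{|R|=q}|t_R|^2.\tag{2.3}$$
We have just proved this in the Gaussian case, with $K=1$.

In general, each principal minor of $G$ is multilinear in the matrices $X_iX_i^\top$. Therefore $F=\sum_{I\subset\{1,\dots,n\}}L_I$, where $L_I$ is a multilinear form in $(X_iX_i^\top-\Sigma)_{i\in I}$. The coefficients of these forms depend on the law of the data only through $\Sigma$, and the terms are orthogonal.

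Replace the observations by Gaussian ones, one at a time. By (A), $E|L_I|^2$ is at most $K^{|I|}$ times its Gaussian value. For Gaussian data, $\sum_{|I|=q}L_I=\sum_{|R|=q}t_RY_R^\circ$, since both sides are the projection of $F$ on the chaos of order $2q$. This proves (2.3).

*Step 3: the coefficients.* The number $t_R$ is the sum of the Taylor coefficients of order at most $n$ of
$$g_R(u)=e^{swu}\prod_{j\in R}(-uw\lambda_j)\prod_{j\notin R}(1-uw\lambda_j).$$
Note that $\widehat\chi/\chi_\lambda=F/g_\emptyset(1)$ and $|g_R(1)|=|g_\emptyset(1)|\prod_{j\in R}|a_j|$. For $|R|=q$,
$$g_R(u)/g_R(1)=u^qe^{sw(u-1)}\prod_{j\notin R}\{1-(u-1)a_j\}.$$
Use $|1-v|\le\exp(-\operatorname{Re}v+|v|^2/2)$, the bound $\sum_{j\in R}|a_j|\le(q+M)/2$, and (2.2). On $|u|=2$, this ratio then has modulus at most $9^qe^{n/6+6M}\le9^qe^{n/3}$. Cauchy's estimates give
$$|t_R/g_R(1)-1|\le2^{-n}9^qe^{n/3}\le9^qe^{-n/3}.$$

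Finally, $(n)_q\ge(n/e)^q$ and $\sum_{|R|=q}\prod_{j\in R}|a_j|^2\le M^q/q!$. Thus (2.3) yields
$$E|F/g_\emptyset(1)-1|^2\le e^{-2n/3}+4\sum_{q\ge1}(q+1)(81eKM/n)^q\le CKM/n.\qquad\square$$

### 2.2 Uniform estimation for spiked spectra

Define
$$\operatorname{err}_m(\widehat\chi,\lambda)=\sup\{|\widehat\chi(z)/\chi_\lambda(z)-1|:\ z\ne0,\ N_\lambda(z)\le m\}.$$

**Proposition 2.1.** *Assume* (A), *$m\ge1$ and $\lambda\in\mathcal S(p,100m)$. Then*
$$P\{\operatorname{err}_m(\widehat\chi,\lambda)>1/20\}\le C(Kp^3m/n)^{1/2}.$$

**Proof.** We may assume $24pm<n$. For each block $J$, let $c_J$ be one of its eigenvalues and put $r_J^2=m^{-1}\sum_J\lambda_j^2$. The block has width at most $r_J/10$. Let $U$ be the union of the open discs $|z-c_J|<0.4r_J$. Outside $U$ we have $N_\lambda\le12pm$. On the other hand, $N_\lambda(z)\le m$ implies $|z-c_J|\ge0.8r_J$ for all $J$.

The function $h=\widehat\chi/\chi_\lambda-1$ vanishes at infinity and is holomorphic outside $U$. Only the origin needs checking. If $0\notin U$, then $d=N_\lambda(0)<n/2$, so $s=0$ and $\widehat\chi$ is a polynomial.

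Cauchy's formula on $\partial U$ now gives
$$\operatorname{err}_m(\widehat\chi,\lambda)\le\sum_J\frac1{2\pi(0.4r_J)}\int_{\partial U\cap\{|\zeta-c_J|=0.4r_J\}}|h(\zeta)|\,|d\zeta|.$$
Apply Theorem 2.1 with $M=12pm$, and then Markov's inequality. $\square$

## 3 Indistinguishability of spectra

We say that $\lambda$ and $\mu$ are *separated at level $m$* if some $z\neq0$ satisfies
$$N_\lambda(z)+N_\mu(z)\le m,\qquad|\chi_\lambda(z)-\chi_\mu(z)|>\tfrac14\{|\chi_\lambda(z)|+|\chi_\mu(z)|\}.$$
At such a point, no number approximates both polynomials with relative error at most $1/4$.

Next, let $\mathcal M(\lambda,p,m)$ be the set of spectra $\mu$ with the following property. There are a partition into at most $p$ blocks $J$ and real numbers $c_J$ such that, with $r_J^2=m^{-1}\sum_J\lambda_j^2$,
$$\max_{j\in J}|\lambda_j-c_J|\le r_J,\qquad\Big|\sum_{j\in J}\{(\mu_j-c_J)^l-(\lambda_j-c_J)^l\}\Big|\le r_J^l\quad\text{for all }l\ge1.\tag{3.1}$$
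Letting $l\to\infty$ through even values shows that also $|\mu_j-c_J|\le r_J$ for $j\in J$. The set $\mathcal M(\lambda,p,m)$ decreases as $m$ increases.

The next theorem shows that, for spiked $\lambda$, both notions describe statistical indistinguishability up to a constant factor in the level.

**Theorem 3.1.** *There are constants $D_p\ge1$, depending only on $p$, such that the following hold for all $d$, $n$ and all spectra $\lambda,\mu$.*

(i) *If $\lambda$ and $\mu$ are separated at level $m\ge1$, then $\Delta_n(\lambda,\mu)\ge1-Cm/n$.*

(ii) *If they are not separated at level $m\ge D_p$, and $\lambda\in\mathcal S(p,100m)$, then $\mu\in\mathcal M(\lambda,p,m/D_p)$.*

(iii) *If $\mu\in\mathcal M(\lambda,p,m)$, then $\Delta_n(\lambda,\mu)\le Cp\,(n/m)^{1/2}$.*

Part (i) follows from Theorem 2.1 and Chebyshev's inequality, applied at a separating point with two samples of size $\lfloor n/2\rfloor$. We prove the other two parts in turn.

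### 3.1 From characteristic polynomials to moments

**Proof of Theorem 3.1(ii).** Put $N=N_\lambda+N_\mu$ and $\omega=\chi_\mu/\chi_\lambda$. By hypothesis, $|\omega-1|\le2/3$ wherever $N\le m$. This extends to $z=0$ by continuity, since $N$ decreases on vertical lines away from the real axis.

*Step 1: discs.* Consider a component of $\{t\in\mathbb R:N(t)>m\}$. We have $N\le m$ on the boundary of a tall rectangle whose vertical sides pass through its endpoints. By the argument principle, the component contains equally many eigenvalues of $\lambda$ and of $\mu$.

Each block of $\lambda$ lies in one component, because $N\ge100m$ on the convex hull of its eigenvalues. Hence at most $p$ components $I_i$ contain all the eigenvalues of both spectra.

Let $\nu_i$ be the sum of the squares of all these eigenvalues in $I_i$. Take the open disc with the same centre as $I_i$ and radius $|I_i|+(2p\nu_i/m)^{1/2}$. Outside it, the eigenvalues in $I_i$ contribute at most $m/(2p)$ to $N$.

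The union of the real diameters of these discs is a union of disjoint open intervals. Let $B$ be the disc having one of those intervals as diameter. Denote its centre by $c$ and its radius by $R$, and put $\nu=\sum_{I_i\subset B}\nu_i$. Then
$$R\le\sum_{I_i\subset B}|I_i|+p(2\nu/m)^{1/2}.\tag{3.2}$$
We have $N\le m/2$ on $\partial B$. Inside $B$, the eigenvalues lying outside $B$ contribute at most $m/2$ to $N$.

The eigenvalues of $\lambda$ and of $\mu$ in $B$ are indexed by the same block $J$. Since $|\log\omega|\le2$ on $\partial B$, every polynomial $F$ satisfies
$$\Big|\sum_J\{F(\mu_j)-F(\lambda_j)\}\Big|=\frac1{2\pi}\Big|\oint_{\partial B}F'\log\omega\Big|\le2R\max_{\partial B}|F'|\le2\max_{|z-c|=2R}|F|.\tag{3.3}$$

*Step 2: the radius.* We show that $\nu\ge\delta mR^2$ for a small $\delta>0$ depending only on $p$. Rescale so that $R=1$, and suppose that $\nu<\delta m$. By (3.2), some $I_i\subset B$ has length at least $1/(2p)$. There are also points $t_1,\dots,t_p\in B\cap\mathbb R$ such that every $\lambda_j\in B$ is within $\sqrt\delta$ of one of them.

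Let $\theta=1/\{10p(p+2)\}$. Cutting $I_i$ into $p+2$ equal parts, we find an interval $I\subset I_i$ of length $2\theta$ at distance at least $\theta$ from $0,t_1,\dots,t_p$. For small $\delta$ it contains no $\lambda_j$. Let $k$ be the number of $\mu_j$ in $I$, and let $W$ be the sum of their squares.

The middle half of $I$ contains a point $t$ at distance at least $\theta/\{2(k+1)\}$ from all of them. Therefore
$$m<N(t)\le m/2+4\nu/\theta^2+4(k+1)^2W/\theta^2.$$
For $\delta\le\theta^2/16$, this gives $(k+1)^2W\ge\theta^2m/16\ge\theta^2\nu/(16\delta)$. Since $W\le\nu$, we conclude that
$$\nu\le(k+1)^2W,\qquad(k+1)^2\ge\theta^2/(16\delta).\tag{3.4}$$

Apply (3.3) to $F(z)=z^2\prod_{i=1}^p(z-t_i)^{2h}$, with $h\ge1$ an integer. On $|z-c|=2$ we have $|z|\le4\mu_j/\theta$ for each $\mu_j\in I$, so $|z|^2\le16W/(k\theta^2)$. As $F\ge0$ on the real line,
$$W\theta^{2hp}\le\nu(4^p\delta)^h+32\cdot9^{hp}\,W/(k\theta^2).$$
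With $A=(3/\theta)^{2p}$, it follows that
$$1\le(k+1)^2(A\delta)^h+32\theta^{-2}A^h/k.$$

Take $\delta\le A^{-10}$ so small that (3.4) forces $k\ge A^2$ and $\sqrt k>64\theta^{-2}$. Choose $h$ with $A^h\le\sqrt k<A^{h+1}$. The first term on the right is at most $4A^{8h}A^{-9h}<1/2$, and the second is less than $1/2$. This is a contradiction.

*Step 3: conclusion.* Return to the original scale. We have $|c|\le\sqrt\nu+R$, so (3.3) with $F=z^2$ gives
$$\Big|\sum_J(\mu_j^2-\lambda_j^2)\Big|\le4R(\sqrt\nu+2R).$$
By Step 2, this is at most $\nu/3$ when $\delta m$ exceeds an absolute constant. Thus $\nu\le3\sum_J\lambda_j^2$ and $(2R)^2\le12\sum_J\lambda_j^2/(\delta m)$.

For $F=(z-c)^l$, the bound in (3.3) is $2lR^l\le(2R)^l$. Hence (3.1) holds at level $m/D_p$, with $D_p=C/\delta$. $\square$

### 3.2 From moments to total variation

In this subsection the $Z_j$ are independent $N_n(0,I)$ vectors. Fix a smooth, compactly supported real function $\phi$ of a symmetric $n\times n$ matrix, with $|\phi|\le1$. For $x\in\mathbb R^q$, put
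$$G_x=\sum_{j=1}^qx_jZ_jZ_j^\top,\qquad\Psi(x)=E\phi(G_x).$$
We first show that the partial derivatives of $\Psi$ are nearly the values of one small polynomial. We then prove a mean value inequality for functions with this property.

Divided differences are written $f[t_1,\dots,t_k]$, with repeated nodes allowed. For a set of indices $A$ and a possibly empty list of nodes $\mathbf t$, put
$$\mathcal D_k(A;\mathbf t)=\sum x_{j_1}^2\cdots x_{j_k}^2\,f[x_{j_1},\dots,x_{j_k},\mathbf t]^2.$$
The sum is over ordered tuples of distinct indices outside $A$. Call $A$ *heavy* if $x_j\le1$ on $A$ and $n+4\le\sum_Ax_j^2\le n+5$.

**Lemma 3.1.** *For each $x\in[0,\infty)^q$ there is a smooth real function $f$ with $\partial_j\Psi(x)=f(x_j)$ for all $j$, and with the following properties for $k\ge1$. The constant $C_1$ is absolute.*

(a) *$\mathcal D_k(\emptyset)\le\{C_1(n+k)\}^k$.*

(b) *If $A$ is heavy, then $\mathcal D_k(A;0)\le Cn^{13}\{C_1(n+k)\}^k$. The same bound holds for $\mathcal D_k(A\cup A'\cup\{j\};0,x_j)$ if $A,A'$ are disjoint heavy sets not containing $j$.*

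**Proof.** Write $\phi(G)=\int\widehat\phi(T)e^{\mathrm i\operatorname{tr}(TG)/2}\,dT$. Put
$$\mathcal E=e^{\mathrm i\operatorname{tr}(TG_x)/2},\qquad b(t)=\mathrm iT(I-\mathrm itT)^{-1},$$
and define
$$f(t)=\tfrac12\int\widehat\phi(T)\,(E\mathcal E)\operatorname{tr}b(t)\,dT.$$
This function is smooth, and it is real by the symmetry $T\mapsto-T$. Since $E\mathcal E=\prod_j\det(I-\mathrm ix_jT)^{-1/2}$, we have $\partial_j\Psi=f(x_j)$.

The resolvent identity gives $b[t_1,\dots,t_k]=b(t_1)\cdots b(t_k)$. Gaussian integration gives
$$E(Z_jZ_j^\top\mathcal E)=(I-\mathrm ix_jT)^{-1}E\mathcal E,\qquad E\{(Z_jZ_j^\top-I)\mathcal E\}=x_jb(x_j)E\mathcal E.\tag{3.5}$$
For $|S|=k$, let $H_S$ be the average of $\prod_{j\in S}(Z_jZ_j^\top-I)$ over the $k!$ orders of the factors. By (3.5) and independence,
$$E\{\phi(G_x)\operatorname{tr}H_S\}=2\Big(\prod_{j\in S}x_j\Big)f[(x_j)_{j\in S}].\tag{3.6}$$

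Let $\Gamma$ be the centred Gaussian symmetric matrix with the covariance of $Z_1Z_1^\top-I$. It satisfies the standard bound $E\|\Gamma\|^{2k}\le\{C(n+k)\}^k$; see Davidson and Szarek (2001).

For a linear functional $L$, the variable $L(H_S)$ is the polar form of the polynomial $L(\Gamma^k)$, evaluated at independent centred arguments with the covariance of $\Gamma$. So $k!\,EL(H_S)^2$ is the second moment of the projection of $L(\Gamma^k)$ on the $k$th Wiener chaos. In particular it is at most $\operatorname{Var}L(\Gamma^k)$. The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}\Gamma^k\le2k^2E\operatorname{tr}\Gamma^{2k-2}$. Therefore
$$k!\,E(\operatorname{tr}H_S)^2\le\{C_1(n+k)\}^k,\qquad k!\,E\|H_S\|_F^2\le n\{C_1(n+k)\}^k.\tag{3.7}$$
The variables $\operatorname{tr}H_S$ are orthogonal. Bessel's inequality and (3.6) prove (a).

For (b), we construct a matrix $\Xi_A$, depending only on $(Z_j)_{j\in A}$, such that
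$$E(\Xi_A\mathcal E)=b(0)E\mathcal E,\qquad E\|\Xi_A\|_F^2\le Cn^5.\tag{3.8}$$
Let $Y$ have columns $x_jZ_j$, $j\in A$. Put $W=YY^\top$ and $U=Y^\top W^{-1}$.

The vector $(x_j^2)_{j\in A}$ dominates a convex combination of zero-one vectors with $n+4$ ones. The function $\operatorname{tr}W^{-2}$ is convex and decreasing in $W$. Its mean is therefore at most its mean under the standard Wishart law with $n+4$ degrees of freedom. That mean is $n(n+3)/12$ (von Rosen (1988)).

Let $\partial_{aj}$ denote differentiation in the $a$th coordinate of $Z_j$. From $dU=(I-UY)\,dY^\top W^{-1}-U\,dY\,U$ we get $\|\partial_{aj}U\|_F\le2x_j\|W^{-1}\|$. Also $\|U\|_F^2=\operatorname{tr}W^{-1}$. The same upper bounds hold for $Y^\top(W+\varepsilon I)^{-1}$, so $U$ belongs to the Gaussian Sobolev space.

Since $\sum_jU_{jb}\partial_{aj}\mathcal E=\mathrm iT_{ab}\mathcal E$, integration by parts gives the identity in (3.8) with
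$$(\Xi_A)_{ab}=\sum_{j\in A}\{(Z_j)_aU_{jb}-\partial_{aj}U_{jb}\}.$$
The Gaussian divergence of a vector field $u$ has second moment at most $E|u|^2+E\|\nabla u\|_F^2$ (Nualart (2006), Proposition 1.3.1). Hence
$$E\|\Xi_A\|_F^2\le nE\operatorname{tr}W^{-1}+4n^2(n+5)E\operatorname{tr}W^{-2}\le Cn^5.$$

Now replace $\operatorname{tr}H_S$ in (3.6) by $\operatorname{tr}(H_SV)$, where $V=\Xi_A$ or $V=\Xi_A\Xi_{A'}Z_jZ_j^\top$, and $S$ avoids the indices used by $V$. By (3.5) and (3.8), this appends the node $0$, or the nodes $0,x_j$, to the divided difference. The new variables are still orthogonal, and $E\|V\|_F^2\le Cn^{12}$. Bessel's inequality and (3.7) prove (b). $\square$

Fix $c\ge0$. Let $H^2$ be the real Hardy space of power series $g(z)=\sum g_l(z-c)^l$, with $\|g\|^2=\sum g_l^2$. Let $\mathcal B$ be the set of vectors $0\le x_1\le\dots\le x_q$ with $|x_j-c|\le1/20$.

**Lemma 3.2.** *There are absolute constants $c_0,C_2\ge1$ with the following property. Suppose that $c\ge c_0$ or $c=0$. Let $x\in\mathcal B$ satisfy $V:=\sum x_j^2\ge C_2n$, and put $\theta=(n/V)^{1/2}$. Then there is a real polynomial $Q$ with $\|Q\|\le C\theta$ such that, for all $j$,*
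$$\partial_j\Psi(x)=Q(x_j)\quad\text{if }c\ge c_0,\qquad|\partial_j\Psi(x)-Q(x_j)|\le C\theta x_j/V\quad\text{if }c=0.$$

**Proof.** Let $f$ be as in Lemma 3.1. Expectations in this proof refer to a random choice of nodes.

Suppose that $c\ge c_0$, so that $c/2\le x_j\le2c$. Let $y_1,\dots,y_q$ be a uniformly random ordering of the $x_j$. The polynomial interpolating $f$ at all these nodes is
$$Q(z)=\sum_{k=1}^qf[y_1,\dots,y_k]\prod_{i<k}(z-y_i).$$
By Lemma 3.1(a) and $(q)_k\ge(q/e)^k$,
$$Ef[y_1,\dots,y_k]^2\le\varepsilon_k^k,\qquad\varepsilon_k=4eC_1(n+k)/(qc^2).$$
We have $\varepsilon_k\le Ck\theta^2$. If $c_0$ and $C_2$ are large, also $\varepsilon_k\le1/16$ for all $k\le q$. Thus $\|Q\|\le\sum_k2^{k-1}\varepsilon_k^{k/2}\le C\theta$.

Suppose now that $c=0$. Set aside three disjoint heavy sets. From the remaining indices draw $k=n+3$ without replacement, with probabilities proportional to $x_j^2$. Let $y_1,\dots,y_k$ be the corresponding values. For large $C_2$, the total weight available at each draw is at least $V/2$. So a given ordered tuple has probability at most $\prod_i(2x_{j_i}^2/V)$.

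Put $\varepsilon=10C_1\theta^2$, which we may assume is at most $1/16$. Any index $j$ is avoided by two of the heavy sets. Lemma 3.1 therefore gives $Ef[y_1,\dots,y_l]^2\le\varepsilon^l$ for $l\le k$, and
$$Ef[y_1,\dots,y_k,0]^2+E\big(1_{\{j\text{ not drawn}\}}f[y_1,\dots,y_k,0,x_j]^2\big)\le Cn^{13}\varepsilon^k.$$

Let $Q$ be the mean of the polynomial interpolating $f$ at $y_1,\dots,y_k,0$. Newton's formula gives
$$\|Q\|\le\sum_{l\ge1}2^{l-1}\varepsilon^{l/2}+C2^kn^7\varepsilon^{k/2}\le C\theta.$$
The interpolation error at $x_j$ is $x_j\prod_i(x_j-y_i)\,f[y_1,\dots,y_k,0,x_j]$, which vanishes if $j$ is drawn. Its mean absolute value is at most
$$Cx_jn^7\varepsilon^{3/2}4^{-n}\le Cx_j\theta^3/n=C\theta x_j/V.\qquad\square$$

Fix $a\in\mathcal B$. For $x\in\mathcal B$, let $\rho(x)$ be the norm of the functional $L_x(g)=\sum_j\int_{x_j}^{a_j}g$ on $H^2$. Explicitly,
$$\rho(x)^2=\sum_{l\ge1}l^{-2}\Big[\sum_j\{(a_j-c)^l-(x_j-c)^l\}\Big]^2.\tag{3.9}$$
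This vanishes only at $x=a$.

Integrating the gradient of $\Psi$ along a segment would not suffice, because $\rho$ can be small at both ends and very large in between. The following lemma avoids this difficulty, with a constant that does not depend on $q$.

**Lemma 3.3.** *Let $A>0$ and let $\kappa$ be a positive continuous function on $[0,\infty)$. Suppose that for each $x\in\mathcal B$ with $\rho(x)\le1/A$ there is a real polynomial $Q$ with $\|Q\|<A$ and $|\partial_j\Psi(x)-Q(x_j)|<\kappa(x_j)$ for all $j$. Then, for every $b\in\mathcal B$,*
$$\Psi(a)-\Psi(b)\le3A\rho(b)+\sum_j\Big|\int_{b_j}^{a_j}\kappa\Big|.$$

**Proof.** Let $x$ maximize over $\mathcal B$ the function
$$\Psi(a)-\Psi(x)-3A\rho(x)-\sum_j\Big|\int_{x_j}^{a_j}\kappa\Big|.$$
It suffices to show that $x=a$, so suppose otherwise. The maximum is nonnegative and $|\Psi|\le1$, so $\rho:=\rho(x)\le1/A$.

Take the corresponding $Q$, and the unit vector $g_0\in H^2$ with $L_x(g_0)=\rho$. Then $\partial_j\rho(x)=-g_0(x_j)$. The function $g=3Ag_0-Q$ satisfies
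$$L_x(g)>2A\rho>\rho\|g\|/2.\tag{3.10}$$

Let $\sigma_j$ be the sign of $a_j-x_j$. If $\sigma_j=1$, the last coordinate equal to $x_j$ also has sign $1$, and it can be increased slightly within $\mathcal B$. If $\sigma_j=-1$, the first such coordinate has sign $-1$ and can be decreased. Maximality gives
$$\sigma_jg(x_j)<0\qquad\text{whenever }\sigma_j\ne0.\tag{3.11}$$
We show that (3.11) contradicts (3.10). Translate so that $c=0$.

Group the indices with $\sigma_j\neq0$ into maximal runs of equal sign, numbered $0,\dots,k$. Since $x$ and $a$ are both ordered, $i<j$ and $\sigma_i\sigma_j=-1$ imply $\max(x_i,a_i)\le\min(x_j,a_j)$. So there are points
$$-1/20=y_0\le y_1\le\dots\le y_{k+1}=1/20$$
such that $x_j,a_j\in[y_i,y_{i+1}]$ for each $j$ in run $i$.

Let $u_i$ be one of the $x_j$ in run $i$. By (3.11), $g$ has a zero $w_i\in(u_{i-1},u_i)$ for $1\le i\le k$. Since $y_i\in[u_{i-1},u_i]$, we have $\sum_i|w_i-y_i|\le1/10$.

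Let $\sigma$ be the sign of the last run, and define the Blaschke products
$$B_y(z)=\sigma\prod_{i=1}^k\frac{z-y_i}{1-y_iz},\qquad B_w(z)=\sigma\prod_{i=1}^k\frac{z-w_i}{1-w_iz}.$$
On the unit circle each factor has modulus one, and its derivative with respect to its zero has modulus at most $2/0.95^2$. Thus $|B_w-B_y|\le1/4$ there.

Write $g=B_wh$. Then $\|h\|=\|g\|$, and $h(u_k)<0$ by (3.11). On $[-1/20,1/20]$ we have $|h'|\le2\|h\|$, so $h\le\|g\|/5$ on that interval.

Moreover $\sigma_jB_y\ge0$ between $x_j$ and $a_j$. Hence $v\mapsto L_x(B_yv)$ is integration against a positive measure on that interval, of mass $L_x(B_y)\le\rho$. It follows that
$$L_x(g)=L_x(B_yh)+L_x\{(B_w-B_y)h\}\le(1/5+1/4)\rho\|g\|,$$
which contradicts (3.10). $\square$

**Proof of Theorem 3.1(iii).** The blocks contribute independent summands to the Gram matrix. So it suffices to treat one block and add the bounds. Let $a$ and $b$ be its eigenvalues under $\lambda$ and $\mu$, in increasing order. Let $c,r$ be as in (3.1), and put $\nu=\sum a_j^2$. We must show that $\Delta_n(a,b)\le Cr(n/\nu)^{1/2}$.

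By the binomial theorem, the inequalities in (3.1) remain true when $(c,r)$ is replaced by $(0,|c|+r)$. If $c<20c_0r$, this replacement changes $r$ by a bounded factor. After rescaling, we may therefore assume that $r=1/20$, and that $c=0$ or $c\ge c_0$. We may also assume that $\nu/n$ exceeds a large absolute constant. By (3.9), $\rho(b)\le1$.

Put $A=C_3(n/\nu)^{1/2}$, with $C_3$ a large absolute constant. Every $x\in\mathcal B$ with $\rho(x)\le1/A$ satisfies $\sum x_j^2\ge\nu/16$. This is clear when $c\ge c_0$. When $c=0$, it follows from $|\sum x_j^2-\nu|\le2\rho(x)\le2\sqrt\nu$.

By Lemma 3.2, we can thus apply Lemma 3.3 for any $\varepsilon>0$. We take $\kappa=\varepsilon$ if $c\ge c_0$, and $\kappa(t)=At/\nu+\varepsilon$ if $c=0$. In the second case $\sum_j|a_j^2-b_j^2|\le2\nu+1$. Letting $\varepsilon\to0$ gives $\Psi(a)-\Psi(b)\le5A$. Taking the supremum over $\phi$ completes the proof. $\square$

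## 4 Optimal statistical eigen-inference

We now prove the main result.

**Theorem 4.1.** *Let $0<\beta<1$ and $K\ge1$. There are constants $\gamma_p>0$, $p\ge1$, depending only on $p$, $\beta$ and $K$, with the following property. For all $d$ and $n$ there is a set of spectra $\mathcal C_n$, computed from $n$ observations, such that for every law satisfying* (A):

(i) *$P(\lambda\in\mathcal C_n)\ge1-\beta$.*

(ii) *If $\lambda\in\mathcal S(p,n/p)$ and $1\le k\le\gamma_pn$, then*
$$P\{\Delta_k(\lambda,\mu)\le\beta\ \text{ for all }\mu\in\mathcal C_n\}\ge1-\beta.$$

**Proof.** *Construction.* From four subsamples of size $\lfloor n/4\rfloor$, form two independent estimators $\widetilde\chi$ and $\widehat\chi$ as in (2.1). For each $p$, put
$$m_p=\varepsilon_pn,\qquad m_p'=m_p/(100D_p),$$
where $\varepsilon_p\le1/(100p)$ is small and depends only on $p$, $\beta$ and $K$.

If possible, choose a spectrum
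$$\widetilde\lambda\in\mathcal S(p,100m_p)\quad\text{with}\quad\operatorname{err}_{m_p}(\widetilde\chi,\widetilde\lambda)\le1/20.$$
These conditions are Borel, so the choice can be made a universally measurable function of $\widetilde\chi$. If $m_p'\ge D_p$, the spectrum $\widetilde\lambda$ exists and $\operatorname{err}_{m_p'}(\widehat\chi,\widetilde\lambda)\le1/4$, put
$$\mathcal C^{(p)}=\mathcal M(\widetilde\lambda,p,m_p'/D_p).$$
Otherwise let $\mathcal C^{(p)}$ contain all spectra. Define $\mathcal C_n=\bigcap_p\mathcal C^{(p)}$.

*Proof of* (i). Fix $p$ with $m'_p\ge D_p$, and condition on $\widetilde\chi$. We need only consider the case where $\widetilde\lambda$ exists and $\lambda\notin\mathcal M(\widetilde\lambda,p,m_p'/D_p)$. By Theorem 3.1(ii), some point $z$ separates $\lambda$ and $\widetilde\lambda$ at level $m_p'$.

If $\lambda\notin\mathcal C^{(p)}$, then $\widehat\chi(z)$ approximates $\chi_{\widetilde\lambda}(z)$ with relative error at most $1/4$. Hence $|\widehat\chi(z)/\chi_\lambda(z)-1|>1/4$. By Theorem 2.1, this has probability at most $CK\varepsilon_p$. Choose $\varepsilon_p$ so that this is at most $2^{-p}\beta$, and sum over $p$.

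*Proof of* (ii). Take $\gamma_p$ so small that $\gamma_pn\ge1$ implies $m_p'\ge D_p$. We have $\lambda\in\mathcal S(p,100m_p)$. By Proposition 2.1, for small $\varepsilon_p$ the event
$$\operatorname{err}_{m_p}(\widetilde\chi,\lambda)\le1/20,\qquad\operatorname{err}_{m_p}(\widehat\chi,\lambda)\le1/20$$
has probability at least $1-\beta$. We work on this event. Then $\widetilde\lambda$ exists, and it is not separated from $\lambda$ at level $m_p$. Theorem 3.1(ii) gives
$$\lambda\in\mathcal M(\widetilde\lambda,p,100m_p').\tag{4.1}$$

We check that $\widetilde\lambda$ passes the second stage. Let $z\ne0$ satisfy $N_{\widetilde\lambda}(z)\le m_p'$. Consider a block in (4.1), with centre $c$, radius $r$ and $\nu=\sum_J\widetilde\lambda_j^2=100m_p'r^2$. From $\nu/(|z-c|+r)^2\le m_p'$ we get $|z-c|\ge9r$. The first two moment conditions give
$$\sum_J\lambda_j^2\le\nu+r^2+2|c|r\le\nu+3r^2+2r\sqrt\nu\le5\nu/4.$$
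It follows that $N_\lambda(z)\le(5/4)(10/8)^2N_{\widetilde\lambda}(z)\le m_p$.

So each of $\widehat\chi/\chi_\lambda$, $\widetilde\chi/\chi_\lambda$ and $\widetilde\chi/\chi_{\widetilde\lambda}$ is within $1/20$ of one at $z$. This gives $\operatorname{err}_{m_p'}(\widehat\chi,\widetilde\lambda)\le1/4$.

Thus $\lambda$ and all members of $\mathcal C_n$ belong to $\mathcal M(\widetilde\lambda,p,m_p'/D_p)$. By Theorem 3.1(iii) and the triangle inequality,
$$\sup_{\mu\in\mathcal C_n}\Delta_k(\lambda,\mu)\le Cp\,(kD_p/m_p')^{1/2}.$$
This is at most $\beta$ when $\gamma_p$ is small enough. $\square$

In the next two corollaries, sets and functionals are Borel. A competing procedure may be designed for the particular spectrum $\lambda$, and it need be valid only for Gaussian data. Its performance at $\lambda$ is averaged over a Haar distributed $O$.

### 4.1 Hypothesis tests for the population eigenvalues

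**Corollary 4.1.** *Let $\mathcal H$ be any set of spectra. The test that rejects $\mathcal H$ when $\mathcal C_n\cap\mathcal H=\emptyset$ has level $\beta$ under* (A).

*Let $\lambda\in\mathcal S(p,n/p)$ and $1\le k\le\gamma_pn$. Suppose that some level $\beta$ test of $\mathcal H$ based on $k$ Gaussian observations has power greater than $2\beta$ at $\lambda$. Then our test has power at least $1-\beta$ at every law with spectrum $\lambda$ satisfying* (A).

**Proof.** The level follows from Theorem 4.1(i). The competing test shows that $\Delta_k(\lambda,\mu)>\beta$ for every $\mu\in\mathcal H$. Now apply Theorem 4.1(ii). $\square$

The corollary covers the hypothesis $\lambda_1=\dots=\lambda_{p_0}$, with no condition on the other eigenvalues under the null. It also covers the hypothesis that model (1.1) holds, and any hypothesis on eigengaps or on the proportion of explained variance.

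### 4.2 Confidence intervals for functions of the eigenvalues

**Corollary 4.2.** *Let $\mathcal P$ be any set of spectra and $\vartheta:\mathcal P\to\mathbb R$ any functional. Let $I_n$ be the convex hull of $\vartheta(\mathcal C_n\cap\mathcal P)$. Under* (A) *with $\lambda\in\mathcal P$, these intervals have coverage at least $1-\beta$, simultaneously in $\vartheta$.*

*Let $\lambda\in\mathcal P\cap\mathcal S(p,n/p)$ and $1\le k\le\gamma_pn$. Suppose that some interval based on $k$ Gaussian observations has coverage $1-\beta$ over $\mathcal P$, and has length at most $\ell$ with probability greater than $3\beta$ at $\lambda$. Then $I_n$ has length at most $2\ell$ with probability at least $1-\beta$.*

**Proof.** The coverage follows from Theorem 4.1(i). Let $\mu\in\mathcal P$ satisfy $\Delta_k(\lambda,\mu)\le\beta$. Under $\lambda$, the competing interval contains both $\vartheta(\lambda)$ and $\vartheta(\mu)$ with probability at least $1-3\beta$. Hence $|\vartheta(\mu)-\vartheta(\lambda)|\le\ell$. Theorem 4.1(ii) completes the proof. $\square$

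In particular, at spiked spectra the Gaussian law is least favourable under (A) for all these problems, up to a constant factor in the sample size.

## 5 Examples and limitations

Let $\beta\le1/4$ and $\lambda\in\mathcal S(p,n/p)$. Combine Theorem 4.1(ii) with parts (i) and (ii) of Theorem 3.1. We obtain $\gamma_p'>0$ such that, if $\gamma_p'n\ge1$,
$$P\{\mathcal C_n\subset\mathcal M(\lambda,p,\gamma_p'n)\}\ge1-\beta.\tag{5.1}$$
Rates can therefore be read from the deterministic inequalities (3.1). Below, $C'$ depends only on $p_0$, $\beta$ and $K$.

**Example 5.1.** Consider (1.1) with $n\ge C'$ and $\tau_{p_0}\ge C'\sigma(1+\sqrt{d/n})$. Take $p=p_0+1$ and $m=\gamma_p'n$. A block in (5.1) whose largest element is a spike $\tau$ has
$$r^2\le(p_0\tau^2+d\sigma^2)/m\le\tau^2/100.$$
So it contains only spikes, all at least $4\tau/5$, and in fact $r^2\le p_0\tau^2/m$. Thus the intervals for all the spikes have relative length $O(n^{-1/2})$.

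For spikes of order $d^\alpha$ with any $\alpha>0$, a sample size of order $1+d^{1-2\alpha}$ suffices when $d$ is large. The intervals keep their coverage if (1.1) is false.

**Example 5.2.** Suppose that $\operatorname{tr}\Sigma^2\ge n\lambda_1^2$ and $n\ge C'$. Then (5.1) applies with $p=1$. By the binomial theorem, with probability at least $1-\beta$ all $\mu\in\mathcal C_n$ satisfy
$$\Big|\sum_j\mu_j^l-\operatorname{tr}\Sigma^l\Big|\le(C'\operatorname{tr}\Sigma^2/n)^{l/2}\qquad\text{for all }l\ge1.$$
For eigenvalues of order one, this gives the sample size $d^{1-2/l}$ of Kong and Valiant (2017) for $l\ge2$. It holds for all $l$ at once, and without the factor $l^{3l}$ in their error bound.

**Remark 5.1.** Assumption (A) cannot be weakened to bounded fourth moments of the standardized coordinates, the moment condition used for the limit theorems of Bolivar-Cime and Perez-Abreu (2014).

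To see this, multiply each standard Gaussian observation by an independent factor equal to $1$ or $\sqrt3$. Let the second value have probability $1/2$ in one model and $1/2+\varepsilon/\sqrt n$ in another. The two samples are at total variation distance $O(\varepsilon)$ for every $d$. Yet a single Gaussian observation distinguishes the two spectra as $d\to\infty$. So (i) and (ii) of Theorem 4.1 cannot both hold over such laws.

**Remark 5.2.** We have not optimized the constants, and our proof gives $\log(1/\gamma_p)=O(p\log(p+1))$. The optimality statement is therefore meant for bounded $p$. For spectra such as $\lambda_j=j^{-1}$, where the number of blocks grows with $n$, coverage still holds but we do not claim optimality. We also make no claim about the cost of computing $\mathcal C_n$.
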